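# A Short Proof of Quantitative Stability for Two-stage Stochastic Linear Programs with Full Random Recourse

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the stability theorem of Jiang and Chen for two-stage stochastic linear programs in which all second stage coefficients are random. The assumptions are theirs: the first stage set is compact, the coefficients are affine in the random vector $\xi$, their distance to infeasibility is positive and decays no faster than $1/\|\xi\|$, and sixth moments are finite. We truncate the recourse value instead of the support set. One duality inequality shows that the truncated value is a multiple of a Fortet-Mourier test function on the whole support, so no local perturbation analysis is required. The argument also removes the polyhedrality of the support. It raises the Hölder exponent for optimal values from $1/5$ to $3/5$, and from $1/6$ to $1/2$ under the total variation metric.

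**KEYWORDS**

stochastic programming; full random recourse; distance to infeasibility; Fortet-Mourier metric; quantitative stability

## 1. Introduction

Recourse models describe decisions that are taken before uncertain data are observed and corrected afterwards [1]. In computation, the distribution of the data is nearly always replaced by an estimate or a discretization. Quantitative stability analysis bounds the effect of this replacement on optimal values and optimal solutions.

The model studied here is

$$\min_{x\in X}\ \mathbb E_P[f(x,\xi)],\qquad f(x,\xi):=\langle c,x\rangle+\Phi(x,\xi),\tag{1}$$

with the recourse value

$$\Phi(x,\xi):=\inf\{\langle q(\xi),y\rangle:\ W(\xi)y=h(\xi)-T(\xi)x,\ y\in\mathbb R^m_+\}.\tag{2}$$

Here $X\subseteq\mathbb R^n$, and $P$ is a Borel probability measure on a closed set $\Xi\subseteq\mathbb R^s$. The recourse is called full random since each of $q,W,h,T$ may vary with $\xi$. We write $v(P)$ for the optimal value of (1) and $S(P)$ for its solution set.

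For a fixed matrix $W$, stability is well understood. Robinson and Wets [2] obtained continuity results, and Römisch and Schultz [3] gave estimates in the Wasserstein metric. Rachev and Römisch [4] developed a general method of probability metrics, which is surveyed in [5]. Römisch and Vigerske [6] treated mixed-integer recourse with a polyhedral variant of the Fortet-Mourier metric. More recently, Peyrouset and Tran [7] derived bounds in terms of problem-dependent transport costs.

A random $W$ is harder to handle, because the recourse solutions may blow up as the data approach infeasibility. Römisch and Wets [8] studied approximate solution sets under distances generated by the integrands. Han and Chen [9] obtained Fortet-Mourier estimates for bounded second stage feasible sets. The work closest to ours is that of Jiang and Chen [10], who allow unbounded feasible sets and control the distance to infeasibility instead. Under Assumption 3.2 below, for polyhedral $\Xi$ and measures with finite sixth moments, their main theorem [10, Theorem 3.8] states that

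$$|v(P)-v(Q)|\le L\,\zeta_{5,ph_k}(P,Q)^{1/5}\,(1+\zeta_6(P,Q))$$

whenever $\zeta_{5,ph_k}(P,Q)$ is small, together with a matching inclusion for $S(Q)$. The metrics are recalled in section 3.

Their proof starts from a local perturbation theorem for linear programs. It then estimates the radius within which that theorem applies, chains the local estimates along segments inside a large box, and integrates separately over the box and its complement. The chaining needs convexity of $\Xi$, and the box brings in the polyhedral metric.

We replace these steps by one observation. To bound an *increase* of the optimal value of a linear program, it suffices to bound a primal solution at the lower value and a dual solution at the higher value. For given data size and distance to infeasibility, the former can be large only if its value is very positive, and the latter only if its value is very negative. If the value still increases after truncation to an interval $[-R^3,R^3]$, both possibilities are excluded. This gives a Lipschitz estimate between any two points of $\Xi$, however far apart. The theorem of Jiang and Chen and its total variation counterpart then follow together, with better exponents.

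The other ingredients are known. The solution bounds in Lemma 2.1 go back to Renegar [11], and Lemma 2.2 is the usual Lagrangian comparison of two linear programs. Truncating a function is a routine device in probability. Balancing a truncation error against sixth moments, compared through $\zeta_6$, follows [10], and the passage to solution sets follows [4,5]. We prove all of these steps, and use only the duality theorem from the theory of linear programming.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mathbb B$ is the closed unit ball, and $d(x,A)$ is the distance from $x$ to $A$. We set $\rho(\xi):=\max\{1,\|\xi\|\}$. The probability measures on $\Xi$ with finite $p$-th moment form the set $\mathcal P_p(\Xi)$.

Section 2 contains two estimates for linear programs. Section 3 proves the stability results, and section 4 concludes.

## 2. Two estimates for parametric linear programs

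For data $\Upsilon=(W,b,q)$, normed by $\|\Upsilon\|=\max\{\|W\|,\|b\|,\|q\|\}$, consider the primal and dual problems

$$\min\{\langle q,y\rangle: Wy=b,\ y\ge0\},\qquad \max\{\langle b,z\rangle: W^Tz\le q\}.$$

Let $\kappa(\Upsilon)$ be the distance from $\Upsilon$ to the set of data for which at least one of them is infeasible. If $\kappa(\Upsilon)>0$, both are feasible. By the duality theorem they then have optimal solutions and a common optimal value.

The first estimate is that of Renegar [11]; see also [10, section 2]. The opposite signs of $\varphi$ in it will be essential.

**Lemma 2.1.** *Let $\kappa=\kappa(\Upsilon)>0$, let $y$ and $z$ be primal and dual optimal solutions, and let $\varphi$ be the optimal value. Then*

$$\kappa\|y\|\le\max\{\|b\|,\varphi\},\qquad \kappa\|z\|\le\max\{\|q\|,-\varphi\},\qquad \kappa|\varphi|\le\|b\|\|q\|.$$

**Proof.** For the first bound we may assume $y\neq0$. Take $t>\max\{0,\varphi\}$ and put

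$$\tilde W=W-by^T/\|y\|^2,\qquad \tilde q=q-ty/\|y\|^2.$$

Then $y\ge0$, $\tilde Wy=0$ and $\langle\tilde q,y\rangle<0$, so no $u$ satisfies $\tilde W^Tu\le\tilde q$. Hence $\kappa\le\max\{\|b\|,t\}/\|y\|$, and we let $t\downarrow\max\{0,\varphi\}$.

For the second we may assume $z\ne0$. Take $t>\max\{0,-\varphi\}$ and put

$$\tilde W=W-zq^T/\|z\|^2,\qquad \tilde b=b+tz/\|z\|^2.$$

Then $\tilde W^Tz\le0$ and $\langle\tilde b,z\rangle>0$, so no $u\ge0$ satisfies $\tilde Wu=\tilde b$. Hence $\kappa\le\max\{\|q\|,t\}/\|z\|$, and we let $t\downarrow\max\{0,-\varphi\}$.

The third bound follows from the first and $\varphi=\langle q,y\rangle$ if $\varphi\le0$, and from the second and $\varphi=\langle b,z\rangle$ if $\varphi\ge0$. $\square$

The second estimate compares two programs whose data need not be close.

**Lemma 2.2.** *Let $y$ be primal optimal for $\Upsilon$, with value $\varphi$, and let $z'$ be dual optimal for $\Upsilon'=(W',b',q')$, with value $\varphi'$. Then*

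$$\varphi'-\varphi\le\big(\|y\|+\|z'\|+\|y\|\|z'\|\big)\,\|\Upsilon'-\Upsilon\|.$$

**Proof.** Since $Wy=b$,

$$\varphi'-\varphi+\langle q'-W'^Tz',y\rangle=\langle q'-q,y\rangle+\langle b'-b,z'\rangle-\langle (W'-W)y,z'\rangle.$$

The inner product on the left is nonnegative by feasibility. $\square$

## 3. Stability under full random recourse

We first recall the distances between probability measures.

**Definition 3.1.** For a class $\mathcal G$ of functions on $\Xi$ that are integrable under $P$ and $Q$, put $\mathbb D_{\mathcal G}(P,Q):=\sup_{g\in\mathcal G}|\mathbb E_P[g]-\mathbb E_Q[g]|$. We denote this quantity by $\zeta_p$, $\bar\zeta_p$ and $\mathbb D_{TV}$, respectively, for the classes

$$\begin{aligned}
\mathcal G_p&:=\{g:\ |g(\xi)-g(\xi')|\le\max\{\rho(\xi),\rho(\xi')\}^{p-1}\|\xi-\xi'\|\ \text{ for all }\xi,\xi'\in\Xi\},\\
\bar{\mathcal G}_p&:=\{g\in\mathcal G_p:\ |g|\le\rho^p\},\\
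\mathcal G_{TV}&:=\{g\text{ measurable}:\ |g|\le1\}.
\end{aligned}$$

Further, $\zeta_{p,ph_k}(P,Q)$ is the supremum of $|\int_Bg\,d(P-Q)|$ over $g\in\bar{\mathcal G}_p$ and over polyhedra $B\subseteq\Xi$ with at most $k$ faces.

Here $\zeta_p$ is the Fortet-Mourier metric, and $\bar\zeta_p\le\zeta_p$. If $\Xi$ is a polyhedron with at most $k$ faces, the choice $B=\Xi$ gives

$$\bar\zeta_p(P,Q)\le\zeta_{p,ph_k}(P,Q).\tag{3}$$

**Remark 1.** The definition of $\zeta_{p,ph_k}$ printed in [10] omits the condition $|g|\le\rho^p$. This makes the distance larger, and indeed infinite as soon as $P(B)\ne Q(B)$ for one admissible $B$. Our estimates for the normalized distance therefore imply those for the printed one.

As in [4,5,10], solution sets are compared through the growth function $\psi_P$ and the nondecreasing conditioning function $\Psi_P$. With $\inf\emptyset=+\infty$, these are

$$\begin{aligned}
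\psi_P(\pi)&:=\inf\{\mathbb E_P[f(x,\xi)]-v(P):\ x\in X,\ d(x,S(P))\ge\pi\},\\
\Psi_P(t)&:=t+\sup\{\pi\ge0:\ \psi_P(\pi)\le2t\}.
\end{aligned}$$

Write $\Upsilon(x,\xi):=(W(\xi),h(\xi)-T(\xi)x,q(\xi))$ and $\kappa(x,\xi):=\kappa(\Upsilon(x,\xi))$. The following collects Assumptions 3.2 and 3.5 of [10] and the standing hypothesis made there on $X$.

**Assumption 3.2.** The set $X$ is nonempty and compact, and:

- (A1) $\kappa(x,\xi)>0$ on $X\times\Xi$;
- (A2) $q,W,h,T$ are affine in $\xi$;
- (A3) for some $C_0>0$, we have $\kappa(x,\xi)\ge1/\|\xi\|$ for all $(x,\xi)\in X\times\Xi$ with $\|\xi\|\ge C_0$.

Under this assumption we can fix $K\ge1$ such that, for all $x\in X$ and $\xi,\xi'\in\Xi$,

$$\|\Upsilon(x,\xi)\|\le K\rho(\xi),\qquad\|\Upsilon(x,\xi')-\Upsilon(x,\xi)\|\le K\|\xi'-\xi\|,\qquad\frac1{\kappa(x,\xi)}\le K\rho(\xi).\tag{4}$$

The first two bounds come from (A2) and the boundedness of $X$. The third comes from (A3), since $\kappa$ is continuous and positive on the compact part of $X\times\Xi$ where $\|\xi\|\le C_0$. Lemma 2.1 now gives

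$$|\Phi(x,\xi)|\le K^3\rho(\xi)^3.\tag{5}$$

By (4), (5) and Lemma 2.1, the primal and dual optimal solutions are bounded on bounded subsets of $X\times\Xi$. Lemma 2.2, applied in both orders, therefore shows that $\Phi$ is continuous on $X\times\Xi$.

The following standard lemma reduces stability to an estimate of expectations.

**Lemma 3.3.** *Let Assumption 3.2 hold and $P,Q\in\mathcal P_3(\Xi)$. If $|\mathbb E_P[\Phi(x,\xi)]-\mathbb E_Q[\Phi(x,\xi)]|\le\eta$ for all $x\in X$, then*

$$|v(P)-v(Q)|\le\eta,\qquad\emptyset\ne S(Q)\subseteq S(P)+\Psi_P(\eta)\mathbb B.\tag{6}$$

**Proof.** By (5) and dominated convergence, both objective functions are continuous on $X$. So $S(P)$ and $S(Q)$ are nonempty and compact. The objectives differ by at most $\eta$, and hence so do their minima. For $x\in S(Q)$,

$$\psi_P\big(d(x,S(P))\big)\le\mathbb E_P[f(x,\xi)]-v(P)\le v(Q)+\eta-v(P)\le2\eta.$$

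Thus $d(x,S(P))\le\Psi_P(\eta)$. $\square$

We come to the key step.

**Lemma 3.4.** *Let Assumption 3.2 hold, $x\in X$ and $R\ge1$. Then the truncated recourse value*

$$g(\xi):=\max\{-R^3,\min\{\Phi(x,\xi),R^3\}\}$$

*satisfies $g/(3K^5R^2)\in\bar{\mathcal G}_5$.*

**Proof.** The required bound on $|g|$ follows from (5). For the Lipschitz condition it suffices to consider $\xi,\xi'\in\Xi$ with $g(\xi)<g(\xi')$. The values $\varphi=\Phi(x,\xi)$ and $\varphi'=\Phi(x,\xi')$ then satisfy

$$\varphi<R^3,\qquad-\varphi'<R^3,\qquad0<g(\xi')-g(\xi)\le\varphi'-\varphi.$$

Put $\sigma=K\max\{\rho(\xi),\rho(\xi')\}\ge1$. In view of (5), both $\varphi$ and $-\varphi'$ are at most $\min\{R,\sigma\}^3\le R^2\sigma$. At least one of them is negative, because their sum is.

Let $y$ be primal optimal for $\Upsilon(x,\xi)$ and $z'$ dual optimal for $\Upsilon(x,\xi')$. By Lemma 2.1 and (4),

$$\|y\|\le\sigma\max\{\sigma,\varphi\},\qquad\|z'\|\le\sigma\max\{\sigma,-\varphi'\}.$$

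So both norms are at most $R^2\sigma^2$, and one of them is at most $\sigma^2$. Lemma 2.2 and (4) yield

$$g(\xi')-g(\xi)\le3R^2\sigma^4K\|\xi'-\xi\|=3K^5R^2\max\{\rho(\xi),\rho(\xi')\}^4\|\xi'-\xi\|.\qquad\square$$

It remains to choose the truncation level.

**Theorem 3.5.** *Let Assumption 3.2 hold and $P,Q\in\mathcal P_6(\Xi)$. Suppose that*

$$\varepsilon:=\min\{\bar\zeta_5(P,Q)^{3/5},\ \mathbb D_{TV}(P,Q)^{1/2}\}\le1.$$

*Then, with $L:=6K^6\,\mathbb E_P[\rho^6]$,*

$$\begin{aligned}
|v(P)-v(Q)|&\le L\varepsilon\,(1+\zeta_6(P,Q)),\\
\emptyset\ne S(Q)&\subseteq S(P)+\Psi_P\big(L\varepsilon\,(1+\zeta_6(P,Q))\big)\mathbb B.
\end{aligned}$$

**Proof.** Fix $x\in X$ and $R\ge1$, and let $g$ be as in Lemma 3.4. All distances below are between $P$ and $Q$. That lemma and the bound $|g|\le R^3$ give

$$|\mathbb E_P[g]-\mathbb E_Q[g]|\le\min\{3K^5R^2\bar\zeta_5,\ R^3\mathbb D_{TV}\}.$$

The truncation acts only where $|\Phi|>R^3$, so by (5)

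$$|\Phi(x,\xi)-g(\xi)|\le\Phi(x,\xi)^2/R^3\le K^6\rho(\xi)^6/R^3.$$

By the mean value theorem $\rho^6/6\in\mathcal G_6$, whence $\mathbb E_Q[\rho^6]\le\mathbb E_P[\rho^6]+6\zeta_6$. Altogether,

$$|\mathbb E_P[\Phi(x,\xi)]-\mathbb E_Q[\Phi(x,\xi)]|\le\min\{3K^5R^2\bar\zeta_5,\ R^3\mathbb D_{TV}\}+\frac{K^6}{R^3}\big(2\mathbb E_P[\rho^6]+6\zeta_6\big).$$

If $\varepsilon>0$, take $R=\varepsilon^{-1/3}$. The minimum is then at most $3K^5\varepsilon$, and the right-hand side is at most $L\varepsilon(1+\zeta_6)$. If $\varepsilon=0$, the minimum vanishes and we let $R\to\infty$. Lemma 3.3 finishes the proof. $\square$

The main theorem of Jiang and Chen and its total variation counterpart follow at once. For a given model, the constant $L$ depends only on $P$.

**Corollary 3.6** ([10, Theorems 3.8 and 3.9]). *Let Assumption 3.2 hold and $P,Q\in\mathcal P_6(\Xi)$.*

*(i) If $\Xi$ is a polyhedron with at most $k$ faces and $\zeta_{5,ph_k}(P,Q)\le1$, then (6) holds with*
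$$\eta=L\,\zeta_{5,ph_k}(P,Q)^{1/5}(1+\zeta_6(P,Q)).$$

*(ii) If $\mathbb D_{TV}(P,Q)\le1$, then (6) holds with*
$$\eta=L\,\mathbb D_{TV}(P,Q)^{1/6}(1+\zeta_6(P,Q)).$$

**Proof.** In case (i), (3) gives $\varepsilon\le\zeta_{5,ph_k}^{3/5}\le\zeta_{5,ph_k}^{1/5}\le1$. In case (ii), $\varepsilon\le\mathbb D_{TV}^{1/2}\le\mathbb D_{TV}^{1/6}\le1$. Apply Theorem 3.5 and the monotonicity of $\Psi_P$. $\square$

This completes the main proof. We close the section with two complements. The first treats a distance to infeasibility that is bounded away from zero.

**Proposition 3.7.** *Let Assumption 3.2 hold, with $\kappa(x,\xi)\ge\kappa_0>0$ on $X\times\Xi$. Choose $K\ge1/\kappa_0$ in (4), and let $P,Q\in\mathcal P_4(\Xi)$. Then (6) holds with each of*

$$\eta=3K^7\zeta_4(P,Q),\qquad\eta=4K^6\,\mathbb E_P[\rho^4]\,\mathbb D_{TV}(P,Q)^{1/2}(1+\zeta_4(P,Q)).$$

*If $\Xi$ is compact, it also holds with $\eta=\big(\max_{X\times\Xi}|\Phi|\big)\,\mathbb D_{TV}(P,Q)$.*

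**Proof.** Lemma 2.1 now gives $|\Phi|\le K^3\rho^2$. In the notation of the proof of Lemma 3.4, suppose only that $\varphi<\varphi'$. Then $\|y\|$ and $\|z'\|$ are at most $K^2\sigma^2$, and one of them is at most $K\sigma$. Lemma 2.2 gives $\varphi'-\varphi\le3K^4\sigma^3\|\xi'-\xi\|$, that is, $\Phi(x,\cdot)/(3K^7)\in\mathcal G_4$. So Lemma 3.3 applies with the first $\eta$.

Truncating $\Phi(x,\cdot)$ to $[-M,M]$, as in the proof of Theorem 3.5, bounds the difference of expectations by

$$M\,\mathbb D_{TV}+K^6M^{-1}\big(2\mathbb E_P[\rho^4]+4\zeta_4\big)$$

for every $M>0$. For $P\ne Q$, the choice $M=\mathbb D_{TV}^{-1/2}$ gives the second $\eta$; the case $P=Q$ is trivial. The last assertion follows from Lemma 3.3 and the definition of $\mathbb D_{TV}$. $\square$

We have $\zeta_4\le\zeta_5$ and $\mathbb D_{TV}\le2$, and $\kappa_0$ exists automatically when $\Xi$ is compact. Hence Proposition 3.7 contains [10, Theorem 3.10 and Corollary 3.11], with no convexity assumption on $\Xi$.

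The second complement shows that the exponents in Theorem 3.5 cannot be increased for general closed supports.

**Example 3.8.** Let $X=\{0\}$ and

$$\Phi(0,\xi)=\min\{\xi_2y_1+\xi_3y_2:\ \xi_1y_1+\xi_2y_2=\xi_3,\ y\ge0\}.$$

With $a_j=2^j$, let $\Xi$ consist of the points

$$u_j=(a_j^{-3},a_j^{-1},a_j),\qquad u_j'=(2a_j^{-3},a_j^{-1},a_j),\qquad j\ge1.$$

Their norms lie between $a_j$ and $2a_j$. At either point, a data perturbation of norm less than $1/a_j$ leaves $b$, both entries of $q$ and the second entry of $W$ positive. The primal and dual problems thus remain feasible, so $\kappa\ge1/a_j$ and Assumption 3.2 holds. Moreover, $\Phi(0,u_j)=a_j^3$ and $\Phi(0,u'_j)=a_j^3/2$.

Let $P$ give mass $p_j=\gamma j^{-2}a_j^{-6}$ to each of $u_j$ and $u_j'$, where $\gamma$ is a normalizing constant. Obtain $Q_j$ from $P$ by moving the mass at $u_j$ to $u_j'$. Then $P,Q_j\in\mathcal P_6(\Xi)$ and

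$$v(P)-v(Q_j)=\tfrac\gamma2\,j^{-2}a_j^{-3},$$

whereas

$$\zeta_5(P,Q_j)\le16p_ja_j=O(a_j^{-5}),\qquad\mathbb D_{TV}(P,Q_j)=2p_j=O(a_j^{-6}),\qquad\zeta_6(P,Q_j)\le32p_ja_j^2\to0.$$

So neither $3/5$ nor $1/2$ can be replaced by a larger number in Theorem 3.5, whatever constant depending on $P$ is allowed.

## 4. Concluding remarks

Under the assumptions of [10], the stability of problem (1)-(2) follows from Renegar's solution bounds, one duality inequality and a truncation of the recourse value. Since the support is never cut and no path is drawn inside it, it need only be closed. The same truncation serves for both the Fortet-Mourier and the total variation estimates.

The support in Example 3.8 is discrete. We have not determined the best exponents for polyhedral supports, or for the larger metric $\zeta_{5,ph_k}$.
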